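# Scale Continuity Collapses the Weisfeiler–Leman Hierarchy Below Depth log log n

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much expressive power a graph neural network can keep if it is continuous across resolutions. Continuity refers to heat-kernel convergence of weighted graphs whose sizes may grow. Our models are arbitrary functions of higher-order Weisfeiler–Leman (WL) colours, depth counts refinement rounds, and approximation is uniform on compact sets of graphs.

We find two thresholds, each sharp up to an additive constant. Models that read the Laplacian approximate every continuous function at depth $\log_2 n$. Below this depth they approximate only those that ignore the edges. Models that read the heat kernel, or the resolvent and the Laplacian, approximate every continuous function at depth $\log_2\log_2 n$. Below this depth all fixed orders collapse to 1-WL, even with exact arithmetic and all-pairs communication. We also show that one layer of band-limited white noise, followed by pooling, gives a network whose expected output is continuous and universal on compact sets.

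## 1 Introduction

A graph neural network (GNN) should give similar outputs on two graphs that describe one object at different resolutions. Koke et al. (2026) showed that standard architectures do not. They identified heat-kernel convergence as the relevant notion of similarity, and restored continuity by propagating along heat kernels, resolvents and other Laplace transforms of the Laplacian.

This repair has a cost. Before pooling, their layers map constant features to constant features, so without informative features they cannot tell a connected graph from a disconnected one. The usual remedies for low expressivity are attention, structural encodings, subgraph networks and higher-order tensors. Can they be added without losing continuity?

We show that the answer is governed by depth. The table lists which continuous functions can be approximated, on compact sets, by WL-bounded models of arbitrary fixed order.

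| Input | Threshold depth | Below the threshold | At the threshold |
|---|---|---|---|
| Laplacian | $\log_2 n$ | functions of the mean feature | all |
| Heat kernel, or resolvent with or without the Laplacian | $\log_2\log_2 n$ | 1-WL-invariant functions | all |

Our **contributions** are as follows.

- We prove that **discontinuity is unavoidable** for bounded-depth WL-bounded models on the Laplacian, unless they ignore the edges (Section 3).
- We prove that **the WL hierarchy collapses** for continuous bounded-depth models on the diffusion inputs in the table. None separates more graphs than the spectral networks of Koke et al. (Section 4).
- We give **matching upper bounds**. The order needed is linear in the number of slow eigenmodes and independent of the number of nodes (Section 5).
- We give an explicit randomized architecture that is **continuous and universal** on compact sets, in expectation (Section 5).

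Section 6 combines these bounds into an exact classification. Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 Graphs, Scales and Models

### 2.1 Graphs and their Distance

A graph $G$ has a set $V$ of $n$ nodes, masses $\mu_v>0$ with sum one, symmetric weights $A_{uv}\ge0$, and features $X_v\in\mathbb R^{d_0}$ with $|X_v|\le1$. With $M$ and $D$ the diagonal matrices of masses and degrees, put
$$L=M^{-1}(D-A),\qquad R=(I+L)^{-1},\qquad P=e^{-L}.$$
Norms refer to $\ell^2(\mu)$. A matrix is such a Laplacian exactly when it is self-adjoint, annihilates constants and has nonpositive off-diagonal entries. We write $N_G(\lambda)$ for the number of eigenvalues of $L$ that are at most $\lambda$.

A partition $\pi$ of $V$ defines a coarse graph $G/\pi$ by adding masses, adding weights and averaging features. The operator $J^\downarrow$ averages over classes, and its adjoint $J^\uparrow$ copies values back.

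A *coupling* of $G$ and $H$ is a finite probability space with measure-preserving maps onto both node sets. Let $J_G,J_H$ be the isometries given by pullback. Define
$$d(G,H)=\inf_{\text{couplings}}\Big(\|J_GR_GJ_G^*-J_HR_HJ_H^*\|+\|J_GR_GX_G-J_HR_HX_H\|\Big).$$
Gluing couplings shows that $d$ is a pseudometric. A real function of graphs is **scale-continuous** if it is continuous for $d$.

Convergence of the lifted resolvents is equivalent to convergence of the lifted heat kernels (Appendix B). For the coupling given by a partition, it is the condition $\|e^{-tL}-J^\uparrow e^{-t\underline L}J^\downarrow\|\to0$ of Koke et al. We allow the number of nodes to grow along a convergent sequence, as it does under mesh refinement.

### 2.2 Models

Fix a list $\mathcal K$ of input matrices, such as $\{L\}$, $\{L,R\}$ or $\{P\}$, and an order $k\ge2$. The colour $c_0(\mathbf v)$ of a tuple $\mathbf v\in V^k$ records which entries coincide, their masses and features, and all numbers $K_{v_iv_j}$ with $K\in\mathcal K$. Colours are refined by
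$$c_{t+1}(\mathbf v)=\Big(c_t(\mathbf v),\ \{\!\!\{(c_t(\mathbf v[1\leftarrow w]),\dots,c_t(\mathbf v[k\leftarrow w])):w\in V\}\!\!\}\Big),$$
where $\mathbf v[i\leftarrow w]$ replaces entry $i$ by $w$. We write $G\equiv_{k,T}H$ if the multisets of colours $c_T$ agree. This is the folklore $k$-WL test.

**Definition 2.1.** A *model of order $k$ and depth $T(n)$* is a real function $\Phi$ such that $\Phi(G)=\Phi(H)$ for all $n$-node graphs with $G\equiv_{k,T(n)}H$.

Width, precision and update functions are unrestricted. The definition covers message passing with virtual nodes, transformers whose encodings are entries of the inputs, node-marking subgraph networks and invariant tensor networks. Each of their layers costs a bounded number of rounds (see Geerts and Reutter, 2022). It does not cover random identifiers, or further global preprocessing such as eigenvector encodings.

### 2.3 Equitable Partitions

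A partition $\pi$ is *equitable* if $X$ is constant on its classes and $L$ preserves the space of functions constant on classes. We call $f$ **1-WL-invariant** if $f(G)=f(G/\pi)$ for every equitable $\pi$. This is the version of colour refinement appropriate to diffusion, in which edges inside a colour class are invisible. In particular, such an $f$ ignores the edges of every graph with constant features.

## 3 The Failure Mode: Models on the Laplacian

Let $G_\bullet$ be the one-node graph carrying the mean feature $\sum_v\mu_vX_v$ of $G$.

**Theorem 3.1.** *Let $G$ have $s$ nodes, let $\delta>0$ and let $n\ge8s$. There are graphs $\mathsf G,\mathsf H$ with at most $n$ nodes such that*
$$d(\mathsf G,G)\le\delta,\qquad d(\mathsf H,G_\bullet)\le\delta,$$
*and $\mathsf G\equiv_{k,T}\mathsf H$ on input $\{L\}$ whenever $k2^T\le n/(4s)$.*

The construction attaches a long loop of heavy edges to every node. Each loop collapses onto its node. Reconnecting the loops cyclically makes the whole graph collapse to a point, and a shallow model cannot detect the reconnection.

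## 4 The Obstruction: Refinements with Identical Kernels

The previous argument fails for diffusion inputs, since heat crosses a heavy loop at once. Moreover, a diffusion kernel on a connected graph has no zero entries. A model with exact arithmetic could use even its smallest entries to recover global structure. Nevertheless:

**Theorem 4.1 (Collapse).** *Let $\pi$ be an equitable partition of $G$, let $\delta>0$, and let $\mathcal K$ be $\{L,R\}$ or $\{P\}$. There are $c>0$ and $n_0$ such that, for every $n\ge n_0$, some graphs $\mathsf G,\mathsf H$ with at most $n$ nodes satisfy*
$$d(\mathsf G,G)\le\delta,\qquad d(\mathsf H,G/\pi)\le\delta,$$
*and $\mathsf G\equiv_{k,T}\mathsf H$ whenever $k2^T\le c\log n$.*

We replace the nodes of $G$ and of $G/\pi$ by expanders, so that both refinements cover one graph of large girth. We then perturb both Laplacians slightly. After the perturbation, every part of the kernels that could distinguish the covers has *exactly* finite range.

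For other filters we obtain the conclusion up to an arbitrarily small input error.

**Corollary 4.2.** *Let $\psi_1,\dots,\psi_j$ be Laplace transforms of finite measures, and let $\tau>0$. The conclusion of Theorem 4.1 holds for an input consisting of $L$ and suitable approximations of the $\psi_i(L)$, with error at most $\tau$ in maximum row-sum norm. The graphs can be taken to have degree bounded in terms of $G$.*

## 5 Solution: Depth or Band-Limiting

### 5.1 From Colours to Approximate Isomorphisms

Slightly more depth changes the picture: the colours then determine the graph up to a small error.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there is $C(\varepsilon)$ with the following property. Let $G$ have $n$ nodes, let $k\ge N_G(4/\varepsilon)+1$, and let $G\equiv_{k,T}H$. Suppose that one of the following holds:*

1. *$L\in\mathcal K$ and $T\ge\log_2n+2$;*
2. *$R\in\mathcal K$ or $P\in\mathcal K$, and $T\ge\log_2\log_2(2n)+C(\varepsilon)$;*
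3. *$\mathcal K$ contains the band-limited matrix $(R-\varepsilon)_+$, and $T\ge1$.*

*Then some bijection of the nodes preserves masses and features and gives $\|R_G-R_H\|\le3\varepsilon$. In particular $d(G,H)\le6\varepsilon$.*

The required order is optimal up to a constant factor in the worst case.

**Proposition 5.2.** *For every $k$ there are graphs with $O(k)$ nodes and distance at least $1/200$ that satisfy $\equiv_{k,T}$ for all $T$, on every list of functions of $L$.*

The collapse needs graphs with very many eigenvalues just above a spectral gap. We can say exactly which restrictions on the spectrum prevent it.

**Theorem 5.3.** *Let $\Psi:[0,\infty)\to[2,\infty)$ be nondecreasing. Models of bounded order and depth on $\{P\}$ approximate every uniformly $d$-continuous function, uniformly on $\{G:N_G\le\Psi\}$, if and only if $\log\Psi(\lambda)=O(\lambda)$ as $\lambda\to\infty$.*

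Thus higher order does help at bounded depth on families with polynomial eigenvalue growth, such as regular meshes of a torus.

### 5.2 A Universal Scale-Continuous Network

Let $\xi\in\mathbb R^{V\times m}$ have independent entries $\xi_{vi}\sim\mathcal N(0,1/\mu_v)$. This noise is consistent across scales: $J^\downarrow\xi$ has the corresponding law on the coarse graph. Choose continuous compactly supported filters $\phi_1,\dots,\phi_j$ and bounded Lipschitz maps $\chi,\rho$. Put
$$Z=\big(\phi_1(L)\xi,\dots,\phi_j(L)\xi,\ RX\big),\qquad \Phi(G)=\mathbb E\,\rho\Big(\sum_v\mu_v\chi(Z_v)\Big).\tag{1}$$

**Theorem 5.4.** *Every function (1) is scale-continuous on the space of all graphs. On each compact set, these functions approximate every scale-continuous function uniformly.*

## 6 The Result: Two Sharp Thresholds

**Definition 6.1.** A function $f$ is *attainable at depth $T$ from $\mathcal K$* if, for every compact set $\mathcal C$ of graphs and every $\varepsilon>0$, some model of fixed order and depth $T(n)+O(1)$ is within $\varepsilon$ of $f$ on $\mathcal C$. The order and the constant may depend on $f$, $\mathcal C$ and $\varepsilon$.

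Compact sets can contain graphs of unbounded size.

**Theorem 6.2 (Main theorem).** *Let $f$ be scale-continuous and let $T$ be nondecreasing.*

*(a) From $\{L\}$, the function $f$ is attainable at depth $T$ if and only if*
$$\inf_n\,\big(T(n)-\log_2n\big)>-\infty\qquad\text{or}\qquad f(G)=f(G_\bullet)\ \text{ for all }G.$$

*(b) From $\{R\}$, $\{L,R\}$ or $\{P\}$, it is attainable at depth $T$ if and only if*
$$\inf_{n\ge2}\,\big(T(n)-\log_2\log_2n\big)>-\infty\qquad\text{or}\qquad f\text{ is 1-WL-invariant}.$$

*Every 1-WL-invariant $f$ is, on compact sets, a uniform limit of polynomials in the outputs of spectral Laplace-transform networks with skip connections.*

A scale-continuous model attains itself. So a scale-continuous model of bounded order and depth ignores the edges in case (a), and is 1-WL-invariant in case (b).

## 7 Discussion

At bounded depth, attention and higher-order tensors add no separating power to Laplace-transform networks if continuity is required on all graphs. More power is available from depth $\log\log n$, from band-limited filters, or from a restriction to graphs with at most exponential eigenvalue growth.

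The exact collapse is proved for the inputs listed in Theorem 6.2. For other combinations, such as $L$ together with $P$, we prove only Corollary 4.2. The collapse also uses sequences of growing size, so it does not apply if continuity is required only at a fixed number of nodes. Our upper bounds concern expressivity and make no claim about training.

## Appendix A. Discussion of Related Work

**Continuity across scales.** Koke et al. (2026) show discontinuity for standard architectures and prove continuity bounds for Laplace-transform networks. They do not study expressivity. Lemma B.1 is a version of the large-coupling limit proved there and in Koke (2026).

**Higher-order networks on graph limits.** Herbst and Jegelka (2025) show that typical higher-order networks are discontinuous in the cut distance. Levin et al. (2025) suggest that this is likely unavoidable for more expressive higher-order models. Yao et al. (2026) obtain cut-continuous universal models for bounded graphons. For heat-kernel convergence, Theorem 6.2 determines when expressivity and continuity conflict.

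**Covers and locality.** The indistinguishability of covers goes back to Angluin (1980) and Leighton (1982). Lemma C.1 is a locality argument using the bijective games of Hella (1996). Related depth bounds for connectivity appear in Sanford et al. (2024) and Assadi et al. (2019). The new step here makes dense diffusion kernels exactly local in the relevant part while preserving the heat-kernel limit.

**Spectral and random features.** Spectral and resistance encodings exceed 1-WL when continuity is not required (Rattan and Seppelt, 2023; Zhang et al., 2023). Fixing nodes to coordinatize eigenspaces is an idea from spectral isomorphism testing (Fürer, 1995). Random features give universality at fixed size (Abboud et al., 2021), but need not do so uniformly in size (Nerem et al., 2026). The network (1) combines white-noise inputs (Kanatsoulis and Ribeiro, 2024) with continuous spectral weights (Huang et al., 2024).

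## Appendix B. Basic Properties of the Distance

We use three elementary facts.

**(F1)** For continuous $g$ on $[0,1]$, the map $S\mapsto g(S)$ is uniformly norm-continuous on self-adjoint operators with $0\preceq S\preceq I$, independently of dimension. This follows by polynomial approximation. If $g(0)=0$, then $g(JRJ^*)=Jg(R)J^*$. Since $e^{-tL}$ and $R$ are such functions of each other, their lifts converge together.

**(F2)** On a fixed node set, convergence of $(\mu,A,X)$ to a graph implies convergence in $d$. Indeed, under maximal couplings the lifted indicators of the nodes converge in $L^2$.

**(F3)** The $j$-th largest eigenvalue of $R$, taken to be zero for $j>n$, is 1-Lipschitz for $d$ by Weyl's inequality. Thus $d(G,H)<1/(1+\lambda)$ implies $N_H(\lambda)\le|V(G)|$. In particular $N_G(\lambda)$ is bounded on compact sets.

**Lemma B.1.** *Let $\pi$ be a partition and $E=J^\uparrow J^\downarrow$. Suppose $L=L_1+L_2$ is a sum of Laplacians with $L_2E=0$ and $L_2\succeq\gamma(I-E)$. Then $d(G,G/\pi)\le2(2+\|L_1\|)^2/\gamma$.*

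*Proof.* The coarse Laplacian is $\underline L=J^\downarrow L_1J^\uparrow$. Let $u=Rg$ and $y=(I-E)u$. From $L_2y=g-(I+L_1)u$ we get $\gamma\|y\|\le(2+\|L_1\|)\|g\|$. Applying $J^\downarrow$ to $(I+L)u=g$ gives
$$(I+\underline L)J^\downarrow u=J^\downarrow g-J^\downarrow L_1y.$$
Hence $u-J^\uparrow\underline RJ^\downarrow g=y-J^\uparrow\underline RJ^\downarrow L_1y$, which has norm at most $(1+\|L_1\|)\|y\|$. Taking $g=X$ bounds the feature term too. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Covers of Large Girth

Let $B$ be a simple graph with a marked vertex $o$. An $s$-sheeted cover assigns a permutation of $[s]$ to each oriented edge, and the inverse permutation to its reversal. A walk $\gamma$ then acts on sheets. Fix two covers, with actions $\gamma\cdot i$ and $\gamma*i$.

Consider weighted graphs $\mathsf G,\mathsf H$ on $V(B)\times[s]\times[\ell]$, one associated with each cover. The three coordinates are the *base point*, *sheet* and *layer*. Call the graphs *$m$-alike* if the same rules compute, in both:

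- the mass and feature of a node from its base point and layer;
- each input entry from the two base points, the two layers, and the set of walks of length at most $m$ that carry the first sheet to the second.

For nodes over $o$, the rules may also use the sheet.

**Lemma C.1.** *If $\mathsf G,\mathsf H$ are $m$-alike, $m\ge1$, and $\operatorname{girth}(B)>(k+1)m2^T$, then $\mathsf G\equiv_{k,T}\mathsf H$.*

*Proof.* A closed walk shorter than the girth reduces to the empty walk by cancelling backtracks. So it acts trivially in both covers.

Append the $s$ nodes $(o,i,1)$ to every tuple. Call tuples $\mathbf v$ in $\mathsf G$ and $\mathbf v'$ in $\mathsf H$ *$t$-matched* if corresponding entries have equal base points and layers, and
$$\gamma\cdot i=j\iff\gamma*i'=j'.$$
Here $i,j$ are the sheets of any two entries of $\mathbf v$, the corresponding sheets in $\mathbf v'$ are $i',j'$, and $\gamma$ is any walk of length at most $m2^t$ between their base points.

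We claim that $t$-matched tuples have equal colours $c_t$ for $t\le T$. The empty walk shows that equalities are preserved and that entries over $o$ have equal sheets. This gives the case $t=0$.

Let $\mathbf v,\mathbf v'$ be $(t+1)$-matched, and fix a base point $y$. Consider the pairs $(\gamma\cdot i,\gamma*i')$, over all entries and all walks $\gamma$ of length at most $m2^t$ from that entry to $y$. They form a partial bijection, because two such walks combine into one of length at most $m2^{t+1}$ between entries. Extend it to a permutation $\beta_y$ of $[s]$.

The map $w=(y,j,l)\mapsto w'=(y,\beta_yj,l)$ is a bijection of nodes, and $(\mathbf v,w)$ is $t$-matched with $(\mathbf v',w')$. For walks from $w$ to itself this uses the girth. The claim follows by induction.

It remains to pair all $k$-tuples by a $T$-matching bijection. Fix base points $x_1,\dots,x_k$ and add $o$. Join two of these points when their distance is at most $m2^T$. Choose a rooted spanning forest in which $o$ is a root, and represent its edges by shortest walks.

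Let $\gamma_x$ be the resulting walk from the root to $x$, and define $\beta_x(\gamma_x\cdot i)=\gamma_x*i$. Then $\beta_o$ is the identity. Any walk $\gamma$ of length at most $m2^T$ between two of the points $x,y$ closes up with the forest path to a walk of length at most $(k+1)m2^T$. It therefore acts as the forest path does, so $\beta_y(\gamma\cdot i)=\gamma*\beta_x(i)$. Applying the maps $\beta_x$ entrywise gives the required bijection. ∎

### C.2 Proof of Theorem 3.1

Identify $V(G)$ with $[s]$. Let $B$ be the cycle of length $g=\lfloor n/s\rfloor$, and take $\ell=1$. The first cover is trivial. In the second, one edge carries a cyclic permutation of $[s]$.

In both graphs, give $(o,v)$ mass $(1-\eta)\mu_v$ and feature $X_v$. The other nodes share mass $\eta$ equally and have feature zero. Place the edges of $G$ on the fibre over $o$, and give each edge of the cover weight $\omega$.

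The graphs are 1-alike. If $k2^T\le n/(4s)$, then $(k+1)2^T<g$, so Lemma C.1 applies.

The first cover has one component for each node of $G$, and the second is connected. By Lemma B.1, the graphs converge as $\omega\to\infty$ to their quotients by these components. By (F2), the quotients converge to $G$ and $G_\bullet$ as $\eta\to0$. ∎

### C.3 Proof of Theorem 4.1

We use two published results.

- **Lubotzky, Phillips and Sarnak (1988).** Let $p,q\equiv1\pmod4$ be primes, with $q$ large in terms of $p$. There is a group $\Gamma$ of order at most $q^3$ with $(p+1)/2$ generators whose Cayley graph is connected and $(p+1)$-regular, has girth at least $2\log_pq$, and has second largest eigenvalue at most $2\sqrt p$.
- **Hall, Puder and Sawin (2018, Theorem 1.2).** Every connected loopless $\Delta$-regular graph has, for each $j$, a $j$-sheeted cover all of whose new eigenvalues are at most $2\sqrt{\Delta-1}$.

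**Step 1: Rounding the graph.** Choose $\theta>0$ so that $I-L/\theta$ has nonnegative entries, and put $w_{ab}=\mu_a(I-L/\theta)_{ab}$. This matrix is symmetric. For classes $\alpha,\beta\in\pi$, let $\mu_\alpha$ and $w_{\alpha\beta}$ be the corresponding sums. Equitability gives
$$\sum_{b\in\beta}w_{ab}=w_{\alpha\beta}\,\mu_a/\mu_\alpha\qquad(a\in\alpha).\tag{2}$$

For large $s$ and each class $\alpha$, split $[s]$ into sets $I_a$, $a\in\alpha$, with $|I_a|\ge\lfloor s\mu_a/\mu_\alpha\rfloor$. For each ordered pair with $w_{\alpha\beta}>0$, choose a permutation $\sigma_{\alpha\beta}$ of $[s]$ such that
$$n_{ab}:=|\sigma_{\alpha\beta}(I_a)\cap I_b|\ge\lfloor sw_{ab}/w_{\alpha\beta}\rfloor\qquad(a\in\alpha,\ b\in\beta).$$
By (2) and symmetry, the row and column demands fit into the sets $I_a$ and $I_b$, so this is possible. For the remaining pairs choose $\sigma_{\alpha\beta}$ arbitrarily.

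Let $G_s$ have the nodes and features of $G$, masses $\mu_\alpha|I_a|/s$, and weights $\theta w_{\alpha\beta}(n_{ab}+n_{ba})/(2s)$ for $a\ne b$. These data converge to those of $G$ as $s\to\infty$. By (F2), fix $s$ with $d(G_s,G)\le\delta/2$.

**Step 2: Two covers with different limits.** Let $r=|\pi|$. Reserve $r^2$ generators $h_{\alpha\beta}$ of $\Gamma$. The others define a Cayley graph $Y$ of degree $\Delta=p+1-2r^2$, with second eigenvalue at most $2\sqrt p+2r^2$. Fix $p$ so large that this is at most $\Delta/2$ and $\Delta\ge16$. Then also $2\sqrt{\Delta-1}\le\Delta/2$.

The base graph $B$ has vertex set $\pi\times\Gamma$. Its *fast* edges form a copy of $Y$ on each $\{\alpha\}\times\Gamma$. Its *slow* edges join $(\alpha,x)$ to $(\beta,xh_{\alpha\beta})$. Projection to $\Gamma$ preserves non-backtracking walks, so $\operatorname{girth}(B)\ge2\log_pq$.

Both covers use $\sigma_{\alpha\beta}$ on the slow edges. Over the copy of $Y$ indexed by $\alpha$, they differ:

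- The first uses one Hall–Puder–Sawin cover on the sheets $I_a$ for each $a\in\alpha$.
- The second uses a single such cover on all $s$ sheets.

In both, give nodes over class $\alpha$ mass $\mu_\alpha/(s|\Gamma|)$ and the feature of $\alpha$. Give slow edges weight $\theta w_{\alpha\beta}/(2s|\Gamma|)$ and fast edges weight $\omega\mu_\alpha/(\Delta s|\Gamma|)$. Call the resulting graphs $\mathsf G^\circ,\mathsf H^\circ$. Their Laplacians have the form
$$L^\circ=\nu(I-W),\qquad\nu=\theta+\omega,$$
where $W$ is the lift to the cover of one reversible Markov matrix $W_B$ on $B$.

The slow part of $L^\circ$ has norm at most $2\theta$. The fast part has spectral gap at least $\omega/2$ on each of its components. Adding masses and weights over these components gives exactly $G_s$ in the first cover and $G/\pi$ in the second. Lemma B.1 yields
$$d(\mathsf G^\circ,G_s),\ d(\mathsf H^\circ,G/\pi)\le4(2+2\theta)^2/\omega.\tag{3}$$

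**Step 3: Admissible perturbations.** Let $\Pi$ average over the sheets of each base point. It commutes with $W$. The entry of $\Pi W^j$ between nodes over $x$ and $y$ is $(W_B^j)_{xy}/s$. Both $W^j$ and $\Pi W^j$ lie entrywise between $0$ and $s\Pi W^j$, so
$$|(I-\Pi)W^j|\le s\,\Pi W^j\quad\text{entrywise}.\tag{4}$$

Split each node into $\ell$ layers of equal mass and equal feature. Let $U$ be the $\ell\times\ell$ matrix with all entries $1/\ell$.

For a real matrix power series $b(z)=\sum_jb_jz^j$, let $\|b\|_*$ be the largest row sum of $\sum_j|b_j|$. This is a Banach algebra norm. Suppose that $b$ is symmetric, of size $\ell\times\ell$, and $\|b\|_*\le\eta$. Let $\bar b_j=|b_j|$ entrywise, but increase the diagonal of $\bar b_0$ until every row of $\sum_j\bar b_j$ sums to $\eta$. For either cover, set
$$L'=\nu(I-W\otimes U)+s\eta I+\sum_j\Big[(I-\Pi)W^j\otimes b_j-s\,\Pi W^j\otimes\bar b_j\Big].\tag{5}$$
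This matrix is self-adjoint and annihilates constants. Its off-diagonal entries are nonpositive by (4). It is therefore a Laplacian, and it defines our graphs $\mathsf G$ and $\mathsf H$.

The first term of (5) has resolvent $R^\circ\otimes U+(1+\nu)^{-1}I\otimes(I-U)$. The other terms have total norm at most $3s\eta$. Hence
$$d(\mathsf G,\mathsf G^\circ),\ d(\mathsf H,\mathsf H^\circ)\le\frac2{1+\nu}+6s\eta.\tag{6}$$

On the range of $I-\Pi$ we have $L'=\Lambda(W)$, where
$$\Lambda(z)=(\nu+s\eta)I-\nu zU+b(z).$$
On the range of $\Pi$, the operator $L'$ is a matrix function of $W_B$ and is the same for both covers.

Suppose now that $\psi(\Lambda(z))$ agrees on $[-1,1]$ with a matrix polynomial $Q(z)$ of degree at most $m$. Then
$$\psi(L')=Q(W)+\Pi\big(\psi(L')-Q(W)\big).$$
Entries of the second term depend only on base points and layers, identically in both graphs. Entries of $Q(W)$ are sums over walks of length at most $m$. So the two graphs are $m$-alike for the input $\psi(L')$. It remains to choose $b$.

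**Step 4a: The heat kernel.** Take $\ell=1$, $\nu\ge1$ and $m=\lceil5\nu\rceil$. Let $t_m(z)=\sum_{j\le m}(\nu z)^j/j!$. Then
$$\|1-e^{-\nu z}t_m(z)\|_*\le e^\nu\sum_{j>m}\frac{\nu^j}{j!}\le e^{\nu-m+e\nu}\le e^{-\nu}.$$
Thus $b(z)=-\log(e^{-\nu z}t_m(z))$ satisfies $\|b\|_*\le\eta:=2e^{-\nu}$. With this choice,
$$e^{-\Lambda(z)}=e^{-\nu-s\eta}\,t_m(z),$$
which is a polynomial of degree $m$.

**Step 4b: The Laplacian and the resolvent together.** We need both $I+\Lambda$ and its inverse to be polynomials. Put $\eta=1/\nu$, $\kappa=1+\nu+s\eta$ and $\varrho=\nu/\kappa<1$. Then $I+\Lambda=\kappa(I-\varrho zU)+b$. Define
$$S(z)=(1-\varrho z)\,U+(1-\varrho z)^{-1/(\ell-1)}(I-U).$$
Then $\det S=1$. For sufficiently large $\ell$,
$$\|S-(I-\varrho zU)\|_*\le2\big((1-\varrho)^{-1/(\ell-1)}-1\big)\le\eta/(2\kappa).$$

After a constant orthogonal change of basis, $S^{1/2}$ is diagonal with determinant one. Its diagonal entries and their inverses have absolutely summable coefficients. It is therefore a product of matrices that act as $\operatorname{diag}(y,y^{-1})$ on two coordinates and as the identity elsewhere. Whitehead's identity factors each of them:
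$$\begin{pmatrix}y&0\\0&y^{-1}\end{pmatrix}=\begin{pmatrix}1&y\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-y^{-1}&1\end{pmatrix}\begin{pmatrix}1&y\\0&1\end{pmatrix}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Replace $y$ and $y^{-1}$ on the right by long Taylor polynomials. Every factor still has determinant one. Returning to the original basis, we obtain a polynomial matrix $C(z)$ with
$$\det C=1,\qquad\|C^\top C-S\|_*\le\eta/(2\kappa).$$
Set $b=\kappa(C^\top C-I+\varrho zU)$. This is symmetric and $\|b\|_*\le\eta$. Now $I+\Lambda=\kappa C^\top C$ is a polynomial matrix with constant nonzero determinant, so its inverse is polynomial too. Let $m$ bound both degrees.

**Step 5: Choosing the size.** Fix $\omega$ so large that the right sides of (3) and (6) sum to at most $\delta/2$. The numbers $p,s,\ell,m$ do not depend on $q$, and the graphs have at most $rs\ell q^3$ nodes.

For large $n$, choose a prime $q\equiv1\pmod4$ between $\frac12(n/(rs\ell))^{1/3}$ and $(n/(rs\ell))^{1/3}$. Then $\operatorname{girth}(B)\ge c'\log n$ for some fixed $c'>0$. Lemma C.1 completes the proof. ∎

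### C.4 Proof of Corollary 4.2

Use $\mathsf G^\circ,\mathsf H^\circ$, whose degrees are at most $p+1$. If $\psi$ is the Laplace transform of $\hat\psi$, then
$$\psi(L^\circ)=\sum_ja_jW^j,\qquad a_j=\int e^{-t\nu}\frac{(t\nu)^j}{j!}\,d\hat\psi(t),\qquad\sum_j|a_j|<\infty.$$
Truncation at a degree $m$ independent of $q$ has row-sum error at most $\tau$. The graphs are $m$-alike for the truncated inputs, and Step 5 applies. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5.1

We use the volume-sampling theorem of Deshpande, Rademacher, Vempala and Wang (2006). Every matrix has at most $N$ rows such that projecting onto their span gives squared Frobenius error at most $N+1$ times that of the best rank-$N$ approximation.

**Lemma D.1.** *Let $K\in\mathcal K$, and let $Q$ be a polynomial of degree at most $2^{T-1}$, where $T\ge1$. Suppose $S_G=Q(K_G)$ and $S_H=Q(K_H)$ are positive semidefinite and within $\varepsilon$ of $R_G$ and $R_H$. Suppose the eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of $S_G$ satisfy*
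$$(N+1)\sum_{j>N}\sigma_j\le\varepsilon\tag{7}$$
*for some $N\ge1$. If $k\ge N+1$ and $G\equiv_{k,T}H$, then the conclusion of Theorem 5.1 holds.*

*Proof.* The colour $c_t(\mathbf v)$ determines $(K^j)_{v_av_b}$ for all $j\le2^t$. This follows by induction from $(K^{i+j})_{uv}=\sum_w(K^i)_{uw}(K^j)_{wv}$. Hence $c_{T-1}$ determines the positive semidefinite kernel $\mathsf s(u,v)=S_{uv}/\mu_v$ on the entries of a tuple.

On $G$, write $\mathsf s(u,v)=\langle y_u,y_v\rangle$. Apply volume sampling to the rows $\sqrt{\mu_u}\,y_u$, whose Gram matrix has eigenvalues $\sigma_j$. By (7), there are nodes $v_1,\dots,v_N$, possibly repeated, with
$$\sum_u\mu_u\operatorname{dist}\big(y_u,\operatorname{span}(y_{v_1},\dots,y_{v_N})\big)^2\le\varepsilon.$$
Let $S_G^\circ$ be the operator whose kernel is the Gram matrix of the projections onto this span. Then $S_G-S_G^\circ$ is positive semidefinite with trace at most $\varepsilon$. The kernel of $S_G^\circ$ is determined by the numbers $\mathsf s(w,v_i)$ and $\mathsf s(v_i,v_j)$.

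Pad $(v_1,\dots,v_N)$ to a $k$-tuple $\mathbf v$, and choose $\mathbf v'$ in $H$ with the same colour $c_T$. There is a bijection $w\mapsto w'$ with
$$c_{T-1}(\mathbf v[k\leftarrow w])=c_{T-1}(\mathbf v'[k\leftarrow w']).$$
It preserves masses, features, $\mathsf s(w,w)$ and $\mathsf s(w,v_i)$, and the numbers $\mathsf s(v_i,v_j)$ agree as well.

Define $S_H^\circ$ in the same way from $v_1',\dots,v_N'$. Under the bijection, $S_H^\circ=S_G^\circ$ and $\operatorname{tr}S_H=\operatorname{tr}S_G$. Both residuals therefore lie between $0$ and $\varepsilon I$. Thus $\|S_G-S_H\|\le\varepsilon$ and $\|R_G-R_H\|\le3\varepsilon$. ∎

To prove the theorem, put $N=N_G(4/\varepsilon)$ and choose $Q$ as follows.

*Case 1.* Interpolate $\mathbf 1_{\lambda\le1/\varepsilon}/(1+\lambda)$ on the union of the two spectra. The degree is less than $2n$, and $S_G$ has rank at most $N$.

*Case 3.* Take $Q(x)=x$. Again the rank is at most $N$.

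*Case 2.* Write $R=g(K)$, where $g(x)=x$ or $g(x)=1/(1-\log x)$. Let $Q$ be the Bernstein polynomial of degree $m$ of $(g-\varepsilon/2)_+$. It is nonnegative on $[0,1]$, and within $\varepsilon$ of $g$ once $m\ge m_0(\varepsilon)$. With $x_0=g^{-1}(\varepsilon/2)$,
$$Q(x)\le\Pr[\operatorname{Bin}(m,x)>x_0m].\tag{8}$$
An eigenvalue $\lambda>4/\varepsilon$ of $L$ corresponds to an eigenvalue $x\le x_0/2$ of $K$. For such $x$, Hoeffding's inequality gives $Q(x)\le e^{-mx_0^2/2}$. The left side of (7) is therefore at most $n^2e^{-mx_0^2/2}$. So $m=O_\varepsilon(\log 2n)$ suffices, which gives the stated depth. ∎

### D.2 Proof of Proposition 5.2

There are non-isomorphic cubic graphs on $n=O(k)$ nodes that $k$-WL does not distinguish (Cai, Fürer and Immerman, 1992; see Chen, Flum and Liu, 2025, for the uncoloured version). Give them masses and edge weights $1/n$, and zero features. Then $L$ is the combinatorial Laplacian and $\|I+L\|\le7$. Stable colours determine the entries of all polynomials in $L$, so further spectral inputs do not distinguish the graphs.

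Suppose some coupling makes the lifted resolvents differ by at most $\delta=1/200$. The matrix $C=J_H^*J_G$ is doubly stochastic. Since $J_Gf=(J_GR_GJ_G^*)J_G(I+L_G)f$, this vector is within $7\delta\|f\|$ of the range of $J_H$. Hence $\|Cf\|^2\ge(1-49\delta^2)\|f\|^2$.

Taking indicators for $f$ shows that each column of $C$ has an entry at least $1-49\delta^2$. So $\|C-O\|\le98\delta^2$ for a permutation matrix $O$. Also $\|CR_G-R_HC\|\le\delta$. Therefore
$$\|L_HO-OL_G\|\le49(\delta+196\delta^2)<1.$$
This integer matrix must vanish, which contradicts non-isomorphism. ∎

### D.3 Proof of Theorem 5.3

Suppose $\Psi(\lambda)\le Ce^{a\lambda}$ with $a\ge0$. Take the polynomial of Case 2, with a fixed $m\ge m_0(\varepsilon)$ such that $x_0m\ge2a+2$. By (8), $Q(x)\le2^mx^{2a+2}$.

The eigenvalues of $L$ above $\lambda_*$ then contribute $O(e^{-(a+2)\lambda_*})$ to $\operatorname{tr}Q(P)$, uniformly on the class. Thus (7) holds with $N=\lceil Ce^{a\lambda_*}\rceil$ for a fixed large $\lambda_*$. By Lemma D.1, some fixed order and depth determine every graph of the class up to distance $6\varepsilon$. Assign to each colour-equivalence class the value of $f$ at one of its members in $\{G:N_G\le\Psi\}$, or zero if there is none. This model approximates any uniformly continuous $f$ as $\varepsilon\to0$.

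Conversely, suppose $\limsup_{\lambda\to\infty}\lambda^{-1}\log\Psi(\lambda)=\infty$, and fix $k,T$. Let $G$ consist of two isolated nodes with equal features, and let $\pi$ have one class. Apply Appendix C.3 with $\delta=1/4$ and Step 4a.

Since $m=\lceil5\nu\rceil$, for every large $\omega$ the girth condition can be met with at most $e^{C'\omega}$ nodes, where $C'$ is independent of $\omega$. The fast gap is $\omega/2$ and the perturbation has norm at most $3s\eta$. So both Laplacians have at most two eigenvalues below $\omega/3$.

Choose a large $\omega$ with $\Psi(\omega/3)\ge e^{C'\omega}$. Then both graphs belong to the class, and $\mathsf G\equiv_{k,T}\mathsf H$. The second eigenvalue of $R$ is a 1-Lipschitz function by (F3). It is at least $3/4$ on $\mathsf G$ and at most $1/4$ on $\mathsf H$. Every model of this order and depth therefore has error at least $1/4$. ∎

### D.4 Proof of Theorem 5.4

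*Continuity.* Given a coupling of $G$ and $H$, draw white noise $\xi$ on it. Then $J_G^*\xi$ and $J_H^*\xi$ are white noises on the two graphs. The expected squared distance between the lifted filtered noises is
$$m\,\|J_G\phi(L_G)J_G^*-J_H\phi(L_H)J_H^*\|_{\mathrm{HS}}^2.$$
As $H\to G$, the operator norm of this difference tends to zero by (F1), and its rank stays bounded by (F3). So the Hilbert–Schmidt norm tends to zero. The lifted features $RX$ converge by the definition of $d$. Since $\chi$ and $\rho$ are Lipschitz, $\Phi(H)\to\Phi(G)$.

*Density.* Using disjoint noise channels shows that the functions (1) form an algebra containing the constants. By Stone–Weierstrass, it suffices to separate non-isomorphic graphs $G,H$.

Let $m$ be at least both node counts. Choose $\phi_1(\lambda)=1$ and $\phi_2(\lambda)=1/(1+\lambda)$ on both spectra. Almost surely, $\xi$ has linearly independent rows. The measure $\sum_v\mu_v\delta_{Z_v}$ then reveals $\mu$, $\xi$, $R\xi$ and $RX$, up to a common ordering of the nodes. These determine the graph.

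The random measures of $G$ and $H$ therefore have different laws. Such a law is determined by the joint distributions of finitely many integrals of bounded Lipschitz functions. So some function (1) separates $G$ from $H$. ∎

## Appendix E. Proof of Theorem 6.2

**Sufficiency of the depth conditions.** Let $\mathcal C$ be compact. Then $f$ is uniformly continuous on $\mathcal C$, and $N_G(4/\varepsilon)$ is bounded there by (F3). By Theorem 5.1, at some fixed order and depth $T(n)+O(1)$, equivalent members of $\mathcal C$ are within distance $6\varepsilon$. Assign to each equivalence class the value of $f$ at one of its members in $\mathcal C$, or zero if there is none. This model approximates $f$ as $\varepsilon\to0$.

**Necessity.** In case (b), suppose the infimum is $-\infty$ and $f$ is attainable. Fix $G$ and an equitable partition $\pi$. Apply Theorem 4.1 with $\delta=1/j$, obtaining a constant $c_j$. Choose a sufficiently large $n_j$ with
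$$j\,2^{T(n_j)+j}\le c_j\log n_j.$$
The resulting graphs satisfy $\mathsf G_j\to G$ and $\mathsf H_j\to G/\pi$. Together with these limits they form a compact set.

Since $T$ is nondecreasing, every model of fixed order and depth $T(n)+O(1)$ agrees on $\mathsf G_j$ and $\mathsf H_j$ for all large $j$. Attainability and continuity give $|f(G)-f(G/\pi)|\le2\varepsilon$ for every $\varepsilon>0$. Case (a) follows in the same way from Theorem 3.1.

**Functions attainable at bounded depth.** A function of the mean feature is a model of depth zero. It remains to treat 1-WL-invariant functions.

Let $K$ be $R$ or $P$. Let $\mathfrak A$ consist of all expressions built from constants and the coordinates of $KX$ by linear combinations, multiplication by $K$, and pointwise ReLU. These are the node outputs of spectral networks on powers of $K$, with skip connections between hidden layers. Put $F_\varphi(G)=\sum_v\mu_v\varphi_v$ for $\varphi\in\mathfrak A$.

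Each $F_\varphi$ is a model of order two and bounded depth, since one round simulates one multiplication by $K$. It is also scale-continuous, by induction on the expression. Indeed, $KX$ is a continuous function of $R$ applied to $RX$, pullbacks commute with ReLU, and the lifts of $K$ converge by (F1).

Suppose all $F_\varphi$ agree on $G$ and $H$. On their disjoint union, $\mathfrak A$ evaluates to a vector lattice containing the constants. It is therefore the space of functions constant on the classes of some partition. This space is invariant under $K$. It is also invariant under $K^{-1}$ and $L$, which are polynomials in $K$ on this finite graph. In particular it contains the coordinates of $X$.

The partition is thus equitable on both graphs, with the same features and transition rates between classes. Each class has equal mass in $G$ and $H$, because its indicator lies in $\mathfrak A$. So the two quotients are isomorphic, and $f(G)=f(H)$ for every 1-WL-invariant $f$.

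By Stone–Weierstrass, a scale-continuous such $f$ is a uniform limit of polynomials in the $F_\varphi$ on every compact set. These polynomials are models of order two and bounded depth. ∎
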